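# Equilibrium Learning Outside a Sparse Set of Agents, with Finite Memory and Discount Factor above 1/√2

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents guess a binary state in sequence. Each has a private signal with bounded likelihood ratios, sees the last $K$ guesses, and maximizes the $\delta$-discounted accuracy of herself and her successors. Drakopoulos, Ozdaglar and Tsitsiklis proved that the error probability does not tend to zero in any equilibrium. We ask how far from zero it must stay.

For $\delta\le 1/2$ we strengthen their theorem to an explicit lower bound that holds for every agent, every $K$ and every equilibrium.

For $\delta>1/\sqrt2$ no such bound exists. Let $K$ be at least a constant depending only on $\delta$ (51 suffices for $\delta\ge0.79$). Then every informative bounded signal structure admits equilibria with arbitrarily small limiting error. It also admits equilibria in which, outside a deterministic set of agents that grows arbitrarily slowly, almost surely only finitely many agents are wrong. These are weak Perfect Bayesian Equilibria, meaning that off-path beliefs are unrestricted. They randomize only off the path, and need not randomize if signals are atomless. The constant $1/\sqrt2$ cannot be replaced by any number below $(\sqrt5-1)/2$.

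# 1 Introduction

## 1.1 Problem motivation

A reviewer reads a few recent verdicts on a product, tries it, and posts her own. If she cares about later reviewers, her verdict is both a guess and a message. Can a population of such reviewers find the truth when no single trial is very convincing?

The main equilibrium result of the thesis [6] and its journal version [7], Theorem 4 in both, says that the probability of a correct verdict cannot tend to one. It is interpreted there as a failure of information aggregation. However, the theorem gives no size for the error, and it does not say how many agents must suffer it. We show that the answers depend on the discount factor.

## 1.2 Contributions

Let $e_n$ be the error probability of agent $n$, and suppose that likelihood ratios lie in $[1/M,M]$.

(i) We strengthen the impossibility theorem, allowing mixed strategies.

* For all $\delta<1$ and $K$, an equilibrium with $\liminf e_n=0$ has $\limsup e_n$ at least an explicit positive constant (Theorem 1).
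* If $\delta\le1/2$, then $e_n\ge 1/(1+2M^4)$ for every $n$, $K$ and equilibrium. A similar bound holds for $\delta<(\sqrt5-1)/2$ when $K\ge2$ and signals are sufficiently accurate symmetric coins (Theorem 2).

(ii) Our main result, Theorem 3, shows that information can aggregate in equilibrium when $\delta>1/\sqrt2$ and $K\ge K_0(\delta)$. The equilibria use unrestricted off-path beliefs and, if signals have atoms, off-path randomization.

* The limiting error can be made arbitrarily small with $\delta$, $K$ and the signals held fixed.
* For any $f(n)\to\infty$, some equilibrium almost surely makes at most $f(n)+O(1)$ mistakes among the first $n$ agents.

The last bound is best possible even for designed decision rules, since no profile makes finitely many mistakes almost surely [7, Theorem 1].

## 1.3 Related literature

### 1.3.1 Statistics/engineering literature

Cover [5] and Koplowitz [9] learn with finite memory by waiting for long runs of favorable signals. In [6, 7] this idea is adapted to binary decisions with $K\ge2$. Our Lemma 6 also isolates a rare and very informative event, but each step must be a best response. Peres, Rácz, Sly and Stuhl [11] break cascades using agents who are required to reveal their signals. We use two standard coding tools: the Manchester code and expansions in a non-integer base [12].

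### 1.3.2 Economics literature

Herding by myopic agents goes back to [2, 3, 13]. Sugano [15] and Chen [4] recently obtained learning from bounded signals by designing the observation network. In our network, Chen [4, Proposition 1] proves $e_n\ge1/(1+M^2)$ for myopic agents by an induction on odds. Theorem 2 extends that induction to forward looking agents. Theorem 1 is a quantitative form of the argument in [6, 7].

With the full history observed, herding persists in the welfare-maximizing team equilibrium [14], and it is an equilibrium under collective preferences [1]. As in [14], we obtain best responses by maximizing a common objective.

Section 6.3 of [6] shows, for unbounded signals, that an agent may act against her belief because her successors expect it. Our punishments make an agent's belief irrelevant, an idea from belief-free equilibria [8]. Making one agent's payoff depend on another's report is the idea behind peer prediction [10], although our agents receive no transfers.

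## 1.4 Organization

Section 2 gives the model and Section 3 the lower bounds. Section 4 aggregates information in an auxiliary problem with restricted actions. Section 5 enforces the restrictions in equilibrium. Section 6 concludes.

# 2 The model

## 2.1 Observation model

The state $\theta\in\{0,1\}$ is uniform, and $P^\theta,E^\theta$ denote conditioning on it. Given $\theta$, the signals $s_n$ are independent with law $F_\theta$. The two laws are distinct and mutually absolutely continuous.

Let $\ell=dF_1/dF_0$, with essential infimum $\ell_-$ and supremum $\ell_+$. Throughout we assume **Bounded Likelihood Ratios**,
$$0<\ell_-<1<\ell_+<\infty,$$
and we put $M=\max\{\ell_+,1/\ell_-\}$.

Agent $n$ sees $s_n$ and the **window** $v_n$ of the last $K$ actions, or all earlier actions if $n\le K$. She chooses $x_n\in\{0,1\}$, possibly with independent randomization. Let $e_n=P(x_n\ne\theta)$.

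A window has positive probability in both states or in neither. In the first case it is **on path**. The **mass** of an event $C$ is the vector $w=(w_1,w_0)=(P^1(C),P^0(C))$, and its **odds** are $w_1/w_0$. An agent's posterior odds $\rho$ are the odds of her window times $\ell(s_n)$.

## 2.2 Forward looking agents

The payoff of agent $n$ is $(1-\delta)\sum_{k\ge0}\delta^k\mathbf 1\{x_{n+k}=\theta\}$, where $\delta\in[0,1)$.

**Definition 1.** A profile is an *equilibrium* if each agent best responds at every on-path window, for almost every signal. It is a *weak Perfect Bayesian Equilibrium* if, in addition, her behavior at every other window and each signal is optimal for some belief about $\theta$.

The first notion is that of [7], with mixing allowed. For a given agent and window, let
$$Q^\theta_a=(1-\delta)\,E^\theta\Big[\sum_{k\ge0}\delta^kx_{n+k}\Big]$$
be computed when she plays $a$ and her successors follow the profile. Then $Q_1^\theta\in[1-\delta,1]$ and $Q_0^\theta\in[0,\delta]$. A best response maximizes
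$$\rho\,Q^1_a-Q^0_a. \tag{2.1}$$

# 3 Lower bounds on the equilibrium error

## 3.1 Arbitrary discount factors

**Theorem 1.** *For every $K$ and $\delta<1$, every equilibrium satisfies $\liminf e_n>0$ or*
$$\limsup e_n\ge\varepsilon_0:=\min\Big\{\frac1{4(K+1)},\frac{1-\delta}{8M}\Big\}.$$

*Proof.* Suppose $e_n<\varepsilon_0$ for all $n\ge n_0$. For $n\ge n_0+K$, let $C_n$ be the event that $v_n$ consists of ones. Then
$$P^1(C_n,\,x_n=1)\ge1-2(K+1)\varepsilon_0\ge\tfrac12,\qquad P^0(C_n)\le2\varepsilon_0 .$$
At this window, therefore, $\rho\ge1/(4M\varepsilon_0)\ge2/(1-\delta)$ and $1-Q_1^1\le4\varepsilon_0<(1-\delta)/2$. Hence $\rho(Q^1_1-Q^1_0)>1\ge Q^0_1-Q^0_0$, and the agent plays 1.

So a window of ones persists from time $n_0+K$ on, which gives $\liminf e_n\ge P^0(C_{n_0+K})/2>0$. ∎

## 3.2 A uniform bound for impatient agents

**Theorem 2.** *In every equilibrium and for every $n$, the following hold.*

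*(i) If $\delta\le1/2$, then $e_n\ge1/(1+2M^4)$.*

*(ii) Let $g=1-\delta-\delta^2>0$ and $K\ge2$. If the signals are binary with $P^\theta(s_n=\theta)=M/(1+M)$ and $M\ge25/g^2$, then $e_n\ge1/(1+M^4)$.*

We first compare an agent's influence in the two states.

**Lemma 1.** *If $\delta\le1/2$, the numbers $D^\theta=Q_1^\theta-Q_0^\theta$ satisfy $0\le D^\theta\le2MD^{1-\theta}$ for both $\theta$.*

*Proof.* We have
$$\frac{D^\theta}{1-\delta}=\frac{1-2\delta}{1-\delta}+U_0^\theta+U_1^\theta,$$
where $U^\theta_a=E^\theta[\sum_{k\ge1}\delta^k\mathbf 1\{x_{n+k}=a\}]$ is computed when agent $n$ plays $a$.

Let $T$ be the first $k\ge1$ with $x_{n+k}=a$. The sum lies between $\delta^T$ and $2\delta^T$. Before time $T$ all windows are determined, so the hazard rates $h_k^\theta$ of $T$ satisfy $h_k^{1-\theta}\ge h_k^\theta/M$.

The probabilities $b_k^\theta=P^\theta(T\le k)$ obey $b_k=b_{k-1}+h_k-b_{k-1}h_k$, which is nondecreasing in both arguments. Induction gives $b_k^{1-\theta}\ge b_k^\theta/M$. Since $E^\theta\delta^T=\sum_k(\delta^k-\delta^{k+1})b_k^\theta$, we obtain $U_a^\theta\le2MU_a^{1-\theta}$. ∎

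*Proof of Theorem 2.* It suffices to bound the odds of all on-path windows by $C=2M^4$ in (i) and by $C=M^4$ in (ii). Indeed, this gives $P^1(x_n=1)\le CP^0(x_n=1)$. Exchanging the states and the actions gives $P^0(x_n=0)\le CP^1(x_n=0)$. Together they give $1-e_n\le Ce_n$.

Call $\{v_n=v,x_n=a\}$ a *branch*, and call the resulting window the *$a$-child* of $v$. The odds of a branch are within a factor $M$ of those of $v$. They are equal to those of $v$ if only one action is used there. The odds of a child are a weighted average of the odds of the branches leading to it.

(i) Call a window *frozen* if all actions from it onward are almost surely determined. We show by induction that frozen windows have odds at most $2M^4$, and all others at most $2M^3$.

A frozen window passes its odds to a frozen child. At any other window, Lemma 1 leaves two cases.

* If $D^0,D^1>0$, then $D^0/D^1\le2M$. The agent therefore plays 1 whenever the window has odds above $2M^2$, and its branches have odds at most $2M^3$.
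* If $D^0=D^1=0$, then $\delta=1/2$ and every $U^\theta_a$ vanishes. Both children are frozen, and the branches have odds at most $2M^4$.

This completes the induction.

(ii) Put $\eta=g/5$, so that $M\ge\eta^{-2}$. Let $V^\theta(v)$ be the $P^\theta$-average of $Q_a^\theta$ over the action taken at $v$. By (2.1), an action $a$ used at posterior odds $\rho$ satisfies
$$Q_a^1\ge Q_{1-a}^1-1/\rho,\qquad Q_a^0\le Q_{1-a}^0+\rho. \tag{3.1}$$
At a window with odds at least $\eta$, the signal 1 gives $\rho\ge1/\eta$, and it has $P^1$-probability at least $1-\eta$. Such a window therefore has
$$V^1\ge1-\delta-2\eta. \tag{3.2}$$

Assume that the windows of agent $n$ have odds at most $M^4$. The induction step needs an argument only for the children of a window $v$ that has odds above $M^3$ and at which both actions are used. There $\rho>M^2$, so (3.1) gives $Q^1_1\le\delta+\eta$ and hence $V^1(v)\le\delta+\eta$.

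*The 1-child has odds below $\eta$.* Otherwise (3.2) gives $Q^1_1\ge1-\delta+\delta(1-\delta-2\eta)>\delta+\eta$.

*The window $v$ ends in 1.* Otherwise agent $n-1$ sometimes reaches it by playing 0 at odds at least $1/\eta$. Then (3.1) gives $\delta(\delta+\eta)\ge1-\delta-\eta$, which contradicts $g=5\eta$.

*The 0-child has odds at most $M^4$.* By the first claim, the 1-child has a second on-path parent $v'$, at which 1 is sometimes played with $\rho<\eta$. Thus $v'$ has odds below $\eta M$, and $V^0(v')\ge1-\delta-\eta$ by (3.1).

Since $K\ge2$, the window $v'$ also ends in 1. By (3.1), agent $n-1$ reaches it only at posterior odds at least
$$1-\delta+\delta(1-\delta-\eta)-\delta\ge4\eta .$$
So $v'$ has odds at least $4\eta$.

Let $w,w'$ be the masses of $v,v'$, and let $r,r'$ be the masses of their branches with action 1. Then
$$r_1+r_1'<\eta(r_0+r_0')\le r_1/5+w_1'/4 .$$
Hence $b=w'-r'$ satisfies $b_1\ge r_1$. Also $b_1\le\eta M^2b_0$ and $r_1\ge M^2r_0$, so
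$$M^4b_0\ge5M^2b_1\ge b_1+M^4r_0 .$$
It follows that $w_1-r_1+b_1\le M^4(w_0-r_0+b_0)$. As $w-r+b$ is the mass of the 0-child, the induction is complete. ∎

# 4 Aggregating information with restricted actions

From now on $\delta>1/\sqrt2$ and $\lambda=\delta^2$. Let $N$ be the least integer with
$$\lambda+\lambda^2+\dots+\lambda^{N-1}>1,$$
and fix $K\ge K_0(\delta):=16N+3$. For $\delta\ge0.79$ we have $N=3$ and $K_0=51$.

The difficulty is to make an almost certain agent use her signal. We offer her two continuations. The first is fixed, while in the second an undecided successor acts on his own signal. We tune them to be nearly equal in the state she favors. Her choice then turns on the small probability of the other state, which her signal changes by a constant factor.

## 4.1 Diagrams

Write $\xi_n=2x_n-1$. Two consecutive agents encode the sign $+1$ by the actions $10$, and the sign $-1$ by $01$. The $k$-th pair, counted from zero, then contributes $(1-\delta)\lambda^k$ times its sign to $\sum_n\delta^{n-1}\xi_n$.

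A **word** is a string of $4N$ signs, indexed from 0 and written by a **frame** of $8N$ agents. Sign 0 is the *choice sign*. Signs $N,2N,3N$ form one of eight **labels**. The remaining signs are *fillers*.

**Definition 2.** A *diagram* consists of finitely many frames. For each frame and each incoming label, it lists either one admissible word or two admissible words with different choice signs. The incoming label is the one written in the preceding frame, and is a fixed label for the first frame.

A frame is *idle* if every label has a single word, which rewrites that label. We require $K$ idle frames immediately before any frame that offers a choice.

A **play** specifies, at every choice, the probability $\varphi(s)$ of the $+1$ word as a function of the signal of the frame's first agent.

For a diagram with $L$ agents, final label $u$, and terminal values $|g_u^\theta|\le1/(1-\delta)$, put
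$$\Phi=\sum_{\theta}(2\theta-1)\,E^\theta\Big[\sum_{n=1}^L\delta^{n-1}\xi_n+\delta^Lg_u^\theta\Big].$$
A play is **optimal** if it maximizes $\Phi$ for some such terminal values.

The masses that one choice can select from a mass $w$ form the set
$$Z(w)=\Big\{\Big(w_1\!\int\!\varphi\,dF_1,\ w_0\!\int\!\varphi\,dF_0\Big):0\le\varphi\le1\Big\}.$$
This set is convex, and it is compact by weak-\* compactness. Consequently $\Phi$ attains its maximum. Replacing the rules one at a time by pointwise best choices gives a maximizer without randomization.

The restriction of an optimal play to an initial part of the diagram is optimal, because its continuation values can serve as terminal values.

**Definition 3.** A *configuration* assigns a mass to each label. It is *attainable* if, for every $\eta>0$, some diagram has the property that all its optimal plays end within $\eta$ of the configuration, in every coordinate.

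The attainable configurations form a compact set. It contains the initial configuration, with mass $(1,1)$ on one label. It is closed under merging and renaming labels, since a frame without choices can do either.

## 4.2 Transferring mass between labels

**Lemma 2.** *Let $I=\{k\ge1:N\nmid k\}$ and $S=\sum_{k\in I}\lambda^k$. Then $S>1/(1-\lambda^N)$, and every number in $[-S,S]$ equals $\sum_{k\in I}d_k\lambda^k$ for some $d_k\in\{-1,0,1\}$.*

*Proof.* The first claim follows from $S=(\lambda+\dots+\lambda^{N-1})/(1-\lambda^N)$. The tail $T_k=\sum_{j\in I,\,j>k}\lambda^j$ satisfies
$$T_k\ge\lambda^k\Big(\frac\lambda{1-\lambda}-\frac\lambda{1-\lambda^N}\Big)=\lambda^{k+1}S>\lambda^k/2 .$$
So a remainder of modulus at most $\lambda^k+T_k$ can be reduced to modulus at most $T_k$ by a suitable $d_k$. Choose the digits successively. ∎

Define
$$H(w)=\int|w_1\ell-w_0|\,dF_0=\max_\varphi\int(2\varphi-1)(w_1\ell-w_0)\,dF_0 .$$
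This is the value of freely choosing one sign on an event of mass $w$.

Suppose that two labels $u,u'$ of an attainable configuration have masses $w,y$. To **transfer** $m\in Z(w)$ is to replace these masses by $w-m$ and $y+m$. For real $c$, put
$$\psi_c(m)=H(y+m)+c\,(m_1-m_0).$$

**Lemma 3.** *If $\psi_c$ has a unique maximizer $m^*$ on $Z(w)$, then transferring $m^*$ gives an attainable configuration.*

*Proof.* Take a diagram that approximates the given configuration, and append the following:

1. $K$ idle frames;
2. a frame in which $u$ has a $+1$ word that writes $u'$ and a $-1$ word that writes $u$;
3. $t\ge K$ idle frames;
4. a frame in which $u'$ has two words that write $u'$ and differ only in the choice sign;
5. $t'$ idle frames.

In frames 2 and 4, every other label has one word, which rewrites it.

Index the signs from the start of frame 2, and take $t'=\infty$ for the moment. The choice sign of frame 4 has weight $\alpha=\lambda^{4N(t+1)}$. Let $\sigma_k$ be the signs written when the $+1$ word is chosen in frame 2, with the later choice sign replaced by zero. Let $\sigma'_k$ be the signs written when the $-1$ word is chosen.

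The multiples of $N$ contribute at most $2/(1-\lambda^N)$ in modulus to $\sum_k(\sigma_k-\sigma'_k)\lambda^k$. The fillers of the two sequences belong to different words, so we may set them independently. Choose $t$ with $|c|\alpha+2/(1-\lambda^N)\le2S$. Lemma 2 then provides fillers for which
$$\sum_k(\sigma_k-\sigma_k')\lambda^k=c\alpha .$$
Keep these fillers, and truncate at a finite $t'$.

Consider any optimal play of the extended diagram. Its restriction to the old diagram is optimal, so the incoming masses $\tilde w,\tilde y$ are close to $w,y$. Hold the old rules fixed. If $m\in Z(\tilde w)$ is moved in frame 2 and the choice in frame 4 is optimized, then $\Phi$ is an increasing affine function of
$$H(\tilde y+m)+c\,(m_1-m_0)+O(\lambda^{4Nt'}).$$
The error is uniform in $m$, in the old diagram and in the terminal values.

Now let the old approximation error tend to zero and let $t'\to\infty$. Every limit point of the masses moved by optimal plays maximizes $\psi_c$ on $Z(w)$, and so equals $m^*$. By compactness, the convergence is uniform over optimal plays. ∎

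Call $w$ **balanced** if $\ell_-w_1<w_0<\ell_+w_1$. This is an open condition. Call $\tau(w)=w_0/w_1$ the **cutoff** of $w$.

Put $a_\theta(w)=2F_\theta(w_1\ell>w_0)-1$. Then
$$H(w')\ge a_1(w)w_1'-a_0(w)w_0',\quad\text{with equality at }w'=w. \tag{4.1}$$
An upper level set of $\ell$ is at least as likely under $F_1$ as under $F_0$, and strictly more likely if its probability is in $(0,1)$. Thus $a_1(w)\ge a_0(w)$, strictly when $w$ is balanced. By (4.1) and openness, for $t>0$,
$$H(w+(t,t))\ge H(w),\quad\text{strictly if either point is balanced.} \tag{4.2}$$

**Lemma 4.** *If $y+m$ is balanced for every maximizer $m$ of $\psi_c$, then transferring some maximizer gives an attainable configuration.*

*Proof.* The function $c'\mapsto\max\psi_{c'}$ is convex, so it is differentiable along some sequence $c_j\to c$. Limit points of maximizers for $c_j$ are maximizers for $c$. Hence, for large $j$, every maximizer for $c_j$ has $y+m$ balanced.

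These maximizers share the value of $m_1-m_0$, which is the derivative at $c_j$. They therefore share the value of $H(y+m)$, and (4.2) shows that they coincide. Apply Lemma 3 to $c_j$, pass to a convergent subsequence, and use closedness of the attainable set. ∎

## 4.3 Extracting strong evidence

**Lemma 5.** *There is a constant $\kappa<1$, depending only on the signals, with the following property. Suppose an attainable configuration has a balanced mass $w$ and an empty label. Then it is attainable to split $w$ into $w'$ and $w-w'$, where $w'$ is balanced, $w'\le\kappa w$ coordinatewise, and $\tau(w')\ne\tau(w)$.*

*Proof.* Let $\tau=\tau(w)$ and $\tau^*=\ell_-\ell_+\in(\ell_-,\ell_+)$. Let $w^+$ and $w^-$ be the points of $Z(w)$ selected by $\{\ell\ge\tau\}$ and $\{\ell\le\tau\}$. Their cutoffs differ from $\tau$, and
$$\tau/\ell_+\le\tau(w^+)\le1\le\tau(w^-)\le\tau/\ell_- . \tag{4.3}$$

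We transfer into the empty label, so $y=0$. The maximizers of $m_1-m_0$ on $Z(w)$ form a possibly degenerate segment in direction $(1,1)$, with upper end $w^+$. As $c\to\infty$, every limit point of maximizers of $\psi_c$ lies on this segment and has $H\ge H(w^+)$. If $w^+$ is balanced, (4.2) forces that point to be $w^+$. Lemma 4 and closedness then allow the transfer of $w^+$. Letting $c\to-\infty$ similarly allows the transfer of $w^-$ whenever it is balanced.

Take $w'=w^+$ if $\tau\ge\tau^*$ and $w^+$ is balanced. Otherwise take $w'=w^-$ if $\tau\le\tau^*$ and $w^-$ is balanced. The fraction selected in state $\theta$ is at most $F_\theta(\ell\ge\tau^*)<1$ or $F_\theta(\ell\le\tau^*)<1$, respectively.

By (4.3), both options fail only if $\tau=\tau^*$ and $\ell$ takes just the values $\ell_\pm$. Then $Z(w)$ is a parallelogram. For large $c$ its vertex $w^+$ is the unique maximizer of the convex function $\psi_c$, so Lemma 3 separates $w^+$ from $w^-$.

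Split $w^+=w^{++}+w^{+-}$ according to a second signal, and consider a transfer from $w^+$ to $w^-$. Among the vertices of $Z(w^+)$, the quantity $m_1-m_0$ vanishes at $0$ and $w^{+-}$ and is positive at the other two.

The mass $w'=w^-+w^{+-}$ has cutoff in $(1,\ell_+)$, so it is balanced. By (4.2), $H(w')>H(w^-)$. Thus $w^{+-}$ is the unique maximizer for very negative $c$, and Lemma 3 applies again. Finally, $w'_\theta=w_\theta\big(1-F_\theta(\ell=\ell_+)^2\big)$, which gives the remaining claims. ∎

**Lemma 6.** *Suppose an attainable configuration consists of masses $A,B,p$ on three labels, with $p$ balanced. For all $R>1$ and $\eta>0$ there is a mass $r$ such that $0<r_1\le\eta$, $r_1\ge Rr_0$, and $(A+r,B,p-r)$ is attainable. The same holds with the states, and $A$ and $B$, exchanged.*

*Proof.* The definition of balance and the statements of Lemmas 3–5 are symmetric in the states, so it suffices to prove the first claim.

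*Step 1: find a point near which $H$ is almost linear.* Iterate Lemma 5, merging the discarded parts. This gives attainable splits of $p$ into $w^{(k)}\to0$ and $q^{(k)}=p-w^{(k)}$.

Consecutive cutoffs of $w^{(k)}$ differ, so $\tau(q^{(k)})\ne\tau(p)$ infinitely often. Pass to a subsequence along which $\tau(q^{(k)})$ tends to $\tau(p)$ strictly from one side. As the cutoff approaches $\tau(p)$ from that side, the vector $a(\cdot)$ has a limit $a^*$. It corresponds to $\{\ell>\tau(p)\}$ or to $\{\ell\ge\tau(p)\}$, so $a_1^*>a_0^*$.

For $c>a_1$ write
$$t(c,a)=\frac{c-a_0}{c-a_1}.$$
Fix $\mu>1$ with $\mu^2<\ell_+$, and fix $J$ with $\mu^J\ge R$. The function $t(\cdot,a^*)$ takes every value in $(1,\infty)$. We can therefore choose $c_1,\dots,c_J$ and a neighborhood $\mathcal U$ of $a^*$ such that
$$c_j>a_1,\qquad \mu^j<t(c_j,a)<\mu^{j+1}\qquad(a\in\mathcal U,\ 1\le j\le J). \tag{4.4}$$
Fix $q=q^{(k)}$ far along the subsequence. All masses sufficiently close to $q$ are balanced and have $a(\cdot)\in\mathcal U$. Leave $p-q$ on a label of its own.

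*Step 2: take a small sample.* Iterate Lemma 5 again to split $q$ into $q-w$ and a balanced $w$. Take $w$ so small that $w_1\le\eta$ and that, for all $0\le r\le w$, the mass $q-r$ is balanced with $a(q-r)\in\mathcal U$. At most six labels are ever in use.

*Step 3: raise the odds of the sample.* Transfer from $w$ to $q-w$, and denote the retained mass by $r\in Z(w)$. For any $c$, Lemma 4 with coefficient $-c$ makes it attainable to retain some maximizer $r$ of
$$H(q-r)+c\,(r_1-r_0).$$
Let $a=a(q-r)$. By (4.1), this $r$ also maximizes the linear function $(c-a_1)r_1'-(c-a_0)r_0'$ over $r'\in Z(w)$.

Suppose that $c>a_1$ and $t:=t(c,a)<\ell_+w_1/w_0$. The event $\{w_1\ell>tw_0\}$ then has positive probability, so the maximum of the linear function is positive. Hence
$$r_1>t\,r_0>0, \tag{4.5}$$
where $r_0>0$ follows from absolute continuity. Since $r\le w$, we can repeat the step with $r$ in place of $w$.

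Initially $w$ is balanced, so there is $c>1$ with $(c+1)/(c-1)<\ell_+w_1/w_0$. For this $c$ we have $1\le t\le(c+1)/(c-1)$, and (4.5) gives a sample with odds above 1.

Now use $c_1,\dots,c_J$ in turn. If the sample has odds above $\mu^{j-1}$, then (4.4) gives $t<\mu^{j+1}<\ell_+w_1/w_0$. By (4.5), the new sample has odds above $\mu^j$.

Merge the last sample into $A$, and merge the other pieces of $p$ with one another. ∎

**Proposition 1.** *For every $\varepsilon>0$ there is a diagram whose final label is always one of two labels $u^0,u^1$, and in which every optimal play ends at $u^\theta$ with $P^\theta$-probability at least $1-\varepsilon$, for both $\theta$.*

*Proof.* Choose $\beta>1$ with $[1/\beta,\beta]\subset(\ell_-,\ell_+)$, and choose $R>\max\{\beta,2/\varepsilon\}$. Consider the attainable configurations $(A,B,p)$ on three fixed labels that satisfy
$$A_1\ge RA_0,\qquad B_0\ge RB_1,\qquad p_1\le\beta p_0,\qquad p_0\le\beta p_1 .$$
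They form a compact set containing $(0,0,(1,1))$. Take one that minimizes $p_0+p_1$.

If $p\ne0$, then $p$ is balanced. By symmetry assume $p_1\ge p_0$, and apply Lemma 6. The first two constraints are preserved. The third is preserved because $r_1\ge\beta r_0$. The fourth was strict, so it is preserved for small $\eta$. This contradicts minimality.

Hence $p=0$ and $A+B=(1,1)$, which gives $A_1,B_0\ge1-1/R$. Take a diagram that approximates this configuration within $\varepsilon/2$. Let $u^1,u^0$ be the labels of $A,B$, and append a frame that merges all other labels into $u^0$. ∎

# 5 Equilibrium learning by patient agents

We now return to the original game, in which both actions are always available.

**Theorem 3.** *Let $1/\sqrt2<\delta<1$ and $K\ge K_0(\delta)$, and fix any signal structure as in Section 2.1.*

*(a) For every $\varepsilon>0$ there is an equilibrium with $e_n\le\varepsilon$ for all large $n$.*

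*(b) For every function $f(n)\to\infty$ there are an equilibrium and a deterministic set $\mathcal N$ of agents such that:*

* *$|\mathcal N\cap[1,n]|\le f(n)$ for all large $n$;*
* *$e_n\to0$ along $n\notin\mathcal N$;*
* *almost surely, $x_n=\theta$ for all but finitely many $n\notin\mathcal N$.*

*These equilibria can be taken to be weak Perfect Bayesian and pure on path. If $F_0$ is atomless, they can be taken to be pure everywhere.*

## 5.1 The strategies in one phase

Put $b=1+\delta/(1+\delta)$, and define $\gamma$ by
$$2\gamma=\frac{\delta}{1-\delta}-1-b=\frac{2(2\delta^2-1)}{1-\delta^2}>0 .$$
Fix $h_0\ge1$ with $\delta^{h_0}/(1-\delta)\le\gamma$.

Given $\varepsilon\le1/(1+M)$, take the diagram of Proposition 1 and append $K+h_0$ idle frames. A **phase** consists of the $L$ agents of this diagram, numbered $1,\dots,L$, and then $h\in[h_0,\infty]$ *followers*. Note that $L$ does not depend on $h$.

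Use the terminal value $\sum_{0\le k<h}\delta^k$ at $u^1$, and its negative at the other labels, in both states. Fix a non-randomized play that maximizes $\Phi$.

At choices reached with probability zero, work backward and select the word that maximizes the expected discounted sum of the $\xi_n$ in state 1. This leaves $\Phi$ unchanged, so the play is still a maximizer.

From arbitrary actions in a frame, read a label using the first action of each label pair. A position $j\in[1,L]$ is **illegal** if the actions from the start of its frame through $j$ do not begin an admissible word for the incoming label. All other positions are legal. Legality of $j$ depends on at most $16N$ actions, ending at $j$.

Agent $n$ uses the first applicable rule below.

1. If one of $n-2,n-3,n-4$ is illegal, copy $x_{n-1}$.
2. If $n-1$ is illegal, play 1 with a probability $\pi$, defined next, independently of the signal.
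3. If $n\le L$, follow the play. If $n=L+1$, play 1 exactly when the final label is $u^1$. If $n>L+1$, copy $x_{n-1}$.

To define $\pi$, let $j=n-1$. Let $Y^\theta$ be the $P^\theta$-expectation of $\sum_{k=0}^{L+h-j}\delta^k\xi_{j+k}$ had agent $j$ and her successors followed rule 3. It is determined by the incoming label and the actions before $j$ in her frame. Choose $\pi\in[0,1]$ so that
$$W=\xi_j+(2\pi-1)\sum_{k=1}^{L+h-j}\delta^k \tag{5.1}$$
is as close as possible to $Y^1$. Here $\xi_j$ corresponds to the illegal action.

These rules use only actions within the phase, and only the last $16N+3$ of them.

## 5.2 Proof

**Lemma 7.** *Suppose $j$ is the first illegal position and the agents after $j$ follow the rules. Then agent $j+1$ uses rule 2, and every later agent of the phase copies her, whichever action she takes.*

*Proof.* The first claim is immediate, and agents $j+2,j+3,j+4$ use rule 1.

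For $j+5\le n\le L+1$, assume inductively that $x_{j+1}=\dots=x_{n-1}$. One of the positions $n-3,n-2$ completes a pair of equal actions. It is illegal, so rule 1 applies.

For $n\ge L+2$, rule 2 cannot apply, and both other rules prescribe copying. ∎

**Lemma 8.** *Suppose that play after the phase, if any, does not depend on actions in or before it. Then every agent of the phase best responds on path, whatever strategies precede the phase.*

*Proof.* Write $Y_a^\theta$ for the expected discounted sum of the $\xi_n$, from a given agent to the end of the phase, when she plays $a$. By (2.1), she maximizes $\rho Y_a^1-Y_a^0$.

*Agents with a choice.* The preceding idle frames ensure that such an agent's window and the incoming label determine each other. Both her actions are legal. If the label has mass $w$, the part of $\Phi$ that depends on her rule is a positive multiple of the $F_0$-integral of $w_1\ell(s)Y^1_{a(s)}-w_0Y^0_{a(s)}$. Since the play maximizes $\Phi$, she best responds.

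*On path, $Y^1\ge Y^0$.* We use backward induction. Equality holds for the first follower, and an agent without a choice preserves the inequality.

At a choice with $Y_1^1\ne Y_0^1$, the action with the larger $Y_a^1$ is taken above a threshold of $\ell$. It is therefore at least as likely in state 1 as in state 0. Hence
$$Y^1=\sum_aP^1(a)Y_a^1\ge\sum_aP^0(a)Y_a^1\ge\sum_aP^0(a)Y_a^0=Y^0 .$$
The same chain holds if $Y_1^1=Y_0^1$. Only on-path continuations enter these sums.

*Agents $j\le L-h_0$ without a choice.* A discounted sum over complete pairs has modulus at most $(1-\delta)/(1-\lambda)=1/(1+\delta)$. If it starts in the middle of a pair, its modulus is at most $b$. The followers add at most $\gamma$, so $|Y^1|\le b+\gamma$.

The sum in (5.1) is at least $\delta/(1-\delta)-\gamma=1+b+\gamma$. The possible values of $W$ thus cover $[-b-\gamma,b+\gamma]$, and $W=Y^1$.

By Lemma 7, a deviation yields the expected sum $W$ in both states. Its gain is
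$$\rho(W-Y^1)-(W-Y^0)=Y^0-Y^1\le0,$$
whatever the agent believes.

*The remaining agents.* The window of each remaining agent and the final label determine each other. By Proposition 1, the label $u^1$ has odds at least $(1-\varepsilon)/\varepsilon\ge M$, so $\rho\ge1$ there. The case of $u^0$ is symmetric.

For $L-h_0<j\le L$ we have $Y^0=Y^1\ge-b$ at $u^1$. The closest value $W$ then satisfies $W\le Y^1$, and the gain $(\rho-1)(W-Y^1)$ is nonpositive.

A follower's action is copied by all later followers. She therefore does best by choosing the more likely state, as prescribed. ∎

*Proof of Theorem 3.* For (a), we may assume $\varepsilon\le1/(1+M)$. Use one phase with $h=\infty$, and apply Lemma 8 and Proposition 1.

For (b), concatenate phases with $\varepsilon_i=2^{-i}/(1+M)$ and diagram lengths $L_i$. Lemma 8 shows that this is an equilibrium. Let $\mathcal N$ consist of all agents who are not followers.

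Give phase $i$ enough followers that $f(n)\ge L_1+\dots+L_{i+1}$ for every $n$ after that phase. This proves the bound on $\mathcal N$. The followers of phase $i$ take a common action, which is wrong with probability at most $\varepsilon_i$. Hence $e_n\to0$ outside $\mathcal N$, and the Borel–Cantelli lemma gives the almost sure statement.

It remains to specify off-path behavior and beliefs. Within each phase, keep the rules at all windows of agents $n\ge L+2$. Also keep them at windows that arise from a legal history, or from a legal history followed by one illegal action and then a constant run. The off-path windows among these are handled as follows.

* After a legal history, an agent $n\le L-h_0$ is certain of state 1. Her action is optimal, either because $W=Y^1$ or by our selection at choices of probability zero. Later legal windows, through agent $L+1$, are on path.
* An agent who uses rule 2 has posterior belief $1/2$. Both continuations are the same in the two states, so she is indifferent.
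* An agent who copies is certain that the copied action is correct. Copying makes all remaining actions of the phase equal to it, which is optimal.

At every other window, work backward and prescribe a pure best response to certainty of state 1, using only actions within the phase. This changes no prescribed continuation from a retained window. It also changes no continuation after a single deviation from a legal history or from rule 2. All the comparisons above therefore remain valid, and the profile is weak Perfect Bayesian.

Only rule 2 randomizes. If $F_0$ is atomless, so is $F_1$. Lyapunov's theorem, that the range of a finite atomless measure with values in $\mathbb R^2$ is convex, gives a set of signals with probability $\pi$ under both laws. The agent can play 1 exactly on that set. ∎

# 6 Conclusions

## 6.1 Summary

Under Bounded Likelihood Ratios, the impossibility theorem of [6, 7] covers very different situations.

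| Discount factor | Assumptions | Conclusion |
|---|---|---|
| $\delta\le1/2$ | any signals, any $K$ | $e_n\ge1/(1+2M^4)$ in every equilibrium |
| $\delta<(\sqrt5-1)/2$ | sufficiently accurate symmetric coins, $K\ge2$ | $e_n\ge1/(1+M^4)$ in every equilibrium |
| $\delta>1/\sqrt2$ | any signals, $K\ge K_0(\delta)$ | almost sure learning outside an arbitrarily sparse set, in some weak Perfect Bayesian Equilibrium |

In the last case, Theorem 1 shows that the exceptional set cannot be finite.

## 6.2 Research directions and open problems

We have not found the exact threshold. The least $\delta^*$ such that every $\delta>\delta^*$ admits the conclusions of Theorem 3, for all bounded signal structures and all large $K$, lies between $(\sqrt5-1)/2$ and $1/\sqrt2$. We have not optimized $K_0$, and the compactness argument gives no bound on the length of a phase.

The first agent to see an illegal action is assigned belief $1/2$ whatever her signal. We do not know whether Theorem 3 holds for sequential equilibria, or when off-path agents must update on their own signals by Bayes' rule. Theorems 1 and 2 hold under any such refinement.
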